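# On the Minimax Distillation Divergence for Gaussian Labels: A Quadratic Sample-Size Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic guarantees for knowledge distillation depend on the Kullback–Leibler divergence between the teacher's pseudo-dataset and real data. We ask how small any teacher can make this divergence. We work in the Gaussian location model, where a teacher trained on $n$ examples emits $m\le n$ pseudo-labels through the true noise channel. For every parameter class, the minimax divergence lies between $\frac m{16}R(21n^2/m)$ and $\frac m2R(n)$, where $R(t)$ is the minimax estimation risk with $t$ examples. This settles the case $m=n$ up to constant factors in value and sample size. For compact, convex, quadratically convex and orthosymmetric classes, the lower bound is attained up to constants, so the teacher's effective sample size is $n^2/m$. For every solid orthosymmetric class, attaining divergence $K\ge1$ is equivalent to detecting signals of norm $\sqrt{K/m}$ at level $e^{-K}$, up to constants and a factor $\log^3(2+nK/m)$ in $n$. For $k\times d$ linear maps with matched input covariances, $m$ indistinguishable pseudo-examples take order $m\sqrt{kd}$ real ones, under every positive rank constraint.

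**Index Terms:** Knowledge Distillation, Minimax Lower Bounds, Synthetic Data, Transportation Inequalities, Signal Detection

## I. Introduction

In knowledge distillation [1], a student learns from labels produced by a teacher. Statistical analyses usually charge the student for the teacher's prediction error [2], [3]. Li and He [4] instead compare the two training processes through a *distillation divergence* $\mathsf K_n$, which controls the difference between their generalization gaps. This divergence is the sum of a dataset shift and an algorithm shift. The second term vanishes when the student runs the teacher's algorithm, so the first is the real obstacle. In a linear Gaussian model, they use convexity to bound it by the teacher's total prediction error, and they propose minimizing the divergence as future work. Convexity can be very wasteful here, because the law of the pseudo-dataset is averaged over the teacher's randomness, and large random errors can be hidden by label noise.

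Two neighboring theories suggest what to expect. Sample amplification [5], [6] turns $n$ real examples into a slightly larger dataset that looks real, sometimes when learning is impossible. An amplifier may return its input and may correlate its outputs, whereas a teacher must generate all labels independently from one fitted model. In hypothesis testing, the sample complexity of estimation is often quadratic in that of testing [7]. Jia and Polyanskiy [8] prove one direction of this relation for convex orthosymmetric classes, up to a dimension-dependent logarithm. Detection rates are known for quadratically convex orthosymmetric classes [9] and for $\ell_p$-bodies [10]. To our knowledge, the optimal dataset shift of a teacher has not been determined.

Our first contribution is a lower bound for all teachers in the Gaussian model, with no assumption on the parameter class. Its source is a superlinear effect: the average of $q$ independent teachers imitates $q^2m$ real examples as accurately, in Wasserstein distance, as one teacher imitates $m$. Once $q$ is of order $n/m$, the imitation would carry more information than the data from which it was made, unless the class can already be learned. The divergence per pseudo-example is therefore at least of the order of the minimax risk at a constant multiple of $n^2/m$ examples. Projection teachers match this bound on standard smoothness classes.

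Our second contribution concerns classes on which projections are suboptimal. On every class, a teacher whose pseudo-data look real yields a test at separation of order $m^{-1/2}$. On solid orthosymmetric classes, a test also yields a teacher, and the equivalence extends to every divergence budget $K\ge1$. The losses are polylogarithmic and do not depend on the dimension. We also solve a low-rank version of the linear Gaussian example of [4], both at $m=n$ and at constant divergence.

## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation and $W_2$ for the quadratic Wasserstein distance. The vectors $Z,Z'$ are standard Gaussian. For $U\subseteq[p]$, the vector $\theta_U$ agrees with $\theta$ on $U$ and vanishes elsewhere. Logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

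### B. Teacher Process and Minimax Divergence

Fix a nonempty class $\Theta\subseteq\mathbb R^p$. A dataset of size $t>0$ is represented by one draw from
$$P_\theta^t=\mathcal N(\theta,I_p/t).$$
By sufficiency, independent datasets can be merged, and a dataset can be split into independent parts of the same total size.

A *teacher* is any Markov kernel that maps $Y\sim P_\theta^n$ to $\hat\theta\in\mathbb R^p$. Its pseudo-dataset of size $m$ has the law $Q_\theta$ of $\hat\theta+Z/\sqrt m$, where $Z$ is independent of $\hat\theta$.

**Definition 1 (Minimax Distillation Divergence).**
$$\mathsf K(n,m)=\inf_{\text{teachers}}\ \sup_{\theta\in\Theta}\ \mathrm{KL}(Q_\theta\,\|\,P_\theta^m).$$

This formulation covers two fixed-design settings exactly.

*a) Linear Gaussian distillation.* Real labels are $W_\star X_n$ and pseudo-labels are $W_TX_m$, each corrupted by independent $\mathcal N(0,\nu^2)$ noise. Here $W_\star,W_T\in\mathbb R^{k\times d}$, and the input covariances are matched: $X_nX_n^\top/n=X_mX_m^\top/m=\Sigma\succ0$. Take $\theta=\mathrm{vec}(W_\star\Sigma^{1/2})/\nu$. The normalized least-squares statistics have the laws above. The residuals are independent of these statistics and have the same law for real labels and pseudo-labels.

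*b) Arbitrary regression classes on reused inputs.* For $m=n$ and any class of functions $f$, take $\theta=(f(X_i))_{i\le n}/(\nu\sqrt n)$.

In both settings, $\mathrm{KL}(Q_\theta\|P_\theta^m)$ is the dataset shift. Thus $\mathsf K(n,n)$ is the minimax value of the divergence $\mathsf K_n$ of [4] over teacher–student pairs, and it remains a lower bound when the student is constrained. By data processing, the dataset shift also bounds the divergence between the outputs of *any* student on pseudo-data and on real data.

As in the Gaussian example of [4], pseudo-labels pass through the true noise channel. Some such requirement is needed, since copying the real labels would otherwise give zero shift.

We compare $\mathsf K$ with the minimax risk and the projection risk,
$$R(t)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E_{P_\theta^t}\|\tilde\theta-\theta\|^2,\qquad
R_{\rm proj}(t)=\inf_{V}\Big\{\sup_{\theta\in\Theta}\mathrm{dist}^2(\theta,V)+\frac{\dim V}{t}\Big\},$$
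where $V$ ranges over affine subspaces.

## III. Bounds on the Distillation Divergence

Complete proofs are given in the Appendix.

### A. A Quadratic Law for Arbitrary Classes

**Theorem 1 (Minimax Divergence Bounds).** *For every nonempty $\Theta\subseteq\mathbb R^p$ and all $0<m\le n$,*
$$\frac m{16}\,R\Big(\frac{21n^2}{m}\Big)\ \le\ \mathsf K(n,m)\ \le\ \frac m2\min\Big\{R(n),\ R_{\rm proj}\Big(\frac{2n^2}{m}\Big)\Big\}.$$

The term $\frac m2R(n)$ is the convexity bound of [4], optimized over teachers. The lower bound rests on the following property.

**Proposition 1 (Teacher Averaging).** *Suppose a teacher satisfies $\mathrm{KL}(Q_\theta\|P_\theta^m)\le K$. Let $\hat\theta_1,\dots,\hat\theta_q$ be independent runs on independent datasets. Put $M=q^2m$ and $S=q^{-1}\sum_j\hat\theta_j+Z/\sqrt M$. Then*
$$W_2^2\big(\mathrm{law}(S),P_\theta^M\big)\le 2K/m.$$

*Proof Sketch of Theorem 1.* If a Gaussian vector absorbs one teacher's error, the same vector can absorb $q$ errors in succession. This gives Proposition 1. Under any prior, $S$ then carries nearly as much information about $\theta$ as $M/4$ real examples, although it is computed from only $qn$ examples. For $q\approx8n/m$, the I-MMSE identity turns this comparison into a bound on the Bayes risk. ∎

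A class is *orthosymmetric* if it is invariant under coordinate sign changes. It is *quadratically convex* if $\{(\theta_j^2)_j:\theta\in\Theta\}$ is convex.

**Corollary 1 (Matching Rates).**

*(i) If $\Theta$ is star-shaped, then $\mathsf K(n,n)\asymp nR(n)$.*

*(ii) If $\Theta$ is compact, convex, quadratically convex and orthosymmetric, then $\mathsf K(n,m)\asymp mR(n^2/m)$ for all $0<m\le n$.*

At $m=n$, Theorem 1 limits what the framework of [4] can certify. With a sub-Gaussian scale $\sigma\asymp n^{-1/2}$, the worst case of its penalty $\sigma\sqrt{2\mathsf K_n}$ is at least of order $\sqrt{R(21n)}$, for every teacher and student.

For $m\ll n$, the convexity bound can be improved polynomially. Consider the Sobolev ellipsoid $\{\sum_jj^{2s}\theta_j^2\le1\}$ in sufficiently high dimension, where $R(t)$ has order $t^{-2s/(2s+1)}$. The divergence stays bounded up to $m$ of order $n^{4s/(4s+1)}$ and no further, while convexity reaches only $n^{2s/(2s+1)}$. The optimal teacher is deliberately under-regularized: it chooses its dimension as though it had $n^2/m$ examples.

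### B. A Lower Bound via Testing

A second obstruction needs only closeness in total variation.

**Theorem 2 (Teachers Estimate Distances).** *Let $\Theta$ be arbitrary and $n,m>0$. Suppose a teacher satisfies $\mathrm{TV}(Q_\theta,P_\theta^m)\le1/10$ for all $\theta\in\Theta$. Let $\hat\theta,\hat\theta'$ be independent runs on independent datasets. For every $\theta\in\Theta$ and $v\in\mathbb R^p$, with probability at least $3/4$,*
$$\Big|\sqrt{\langle\hat\theta-v,\hat\theta'-v\rangle_+}-\|\theta-v\|\Big|\le\frac C{\sqrt m}.$$

*Proof Sketch.* No quadratic statistic detects the teacher's rescaled error. Outside an event of small probability, its second-moment matrix therefore has bounded Frobenius norm. Two independent errors then have a bounded inner product, however long they are. ∎

The middle step is a quantitative form of the second-moment part of Shamov's theorem on randomized Gaussian shifts [11].

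### C. A Linear Gaussian Case Study

Let $n^\star(m)=\inf\{n:\mathsf K(n,m)<1/50\}$. By Pinsker's inequality, this budget guarantees total variation at most $1/10$.

**Corollary 2 (Low-Rank Maps).** *Let $\Theta$ consist of the $k\times d$ matrices of rank at most $\kappa$, where $1\le\kappa\le\min\{k,d\}$. Then*
$$\mathsf K(n,n)\asymp\kappa(k+d),\qquad n^\star(m)\asymp m\sqrt{kd}.$$

The convexity bound would require $n$ of order $m\kappa(k+d)$ for small divergence. Low rank helps when the whole dataset is relabeled. It gives no advantage in order when the pseudo-data must look real, and unconstrained least squares is then an optimal teacher.

### D. A Characterization for Solid Orthosymmetric Classes

Call $\Theta$ *solid orthosymmetric* if $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in\Theta$. Examples include Besov bodies and arbitrary structured-sparsity models. Neither convexity nor boundedness is required.

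**Definition 2 (Detectability).** The class $\Theta$ is *$(n,\varepsilon,K)$-detectable* if some test rejects with probability at most $e^{-K}$ under $P_0^n$, and with probability at least $3/4$ under $P_\theta^n$ for every $\theta\in\Theta$ with $\|\theta\|\ge\varepsilon$.

**Theorem 3 (Distillation and Detection).** *Let $\Theta$ be solid orthosymmetric, $K\ge1$ and $0<m\le n$. Put $\varepsilon=\sqrt{K/m}$ and $\ell=\log(2+nK/m)$.*

*(a) If $\mathsf K(n,m)<K$, then $\Theta$ is $(Cn\ell,C\varepsilon,K)$-detectable.*

*(b) If $\Theta$ is $(n,\varepsilon,K)$-detectable, then $\mathsf K(Cn\ell^3,m')\le CKm'/m$ for all $0<m'\le m$.*

*Proof Sketch.* For (a), a teacher with small bias must respond to noise on the coordinates that carry most of the signal. The divergence budget limits the number of such coordinates, and hypercontractivity lets us locate them.

For (b), detectability forces every prior on the alternatives to have large overlaps. A moment inequality for nonnegative vectors converts these overlaps into coordinate sets that capture energy. Greedy covering gives a family of models. The teacher selects a model on half of its data and fits it, without shrinkage, on the other half. ∎

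For example, take $\{\sum_jj|\theta_j|\le1\}$ in sufficiently high dimension. Up to logarithms, detection needs $\varepsilon^{-12/5}$ examples and estimation needs $\varepsilon^{-8/3}$ [8]. Theorems 2 and 3(b) give $n^\star(m)=m^{6/5}$ up to logarithms. This lies strictly between the orders $m^{7/6}$ and $m^{4/3}$ given by the two minimax-risk bounds of Theorem 1.

**Remark 1.** Part (b) fails for general convex classes. The circular cone $\{(v,t):\|v\|\le t\}$ is $(C\varepsilon^{-2},\varepsilon,1)$-detectable through its last coordinate [12]. It contains arbitrarily large balls, so $R(t)=p/t$, and Theorem 1 gives $\mathsf K(n,m)\ge pm^2/(336n^2)$.

## IV. Conclusion and Future Work

In the Gaussian model, estimation governs the distillation divergence when $m=n$. When $m<n$, no teacher improves in order on the minimax risk at a constant multiple of $n^2/m$ examples. On solid orthosymmetric classes, signal detection determines the attainable budgets $K\ge1$, up to constants and polylogarithmic factors in sample size.

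A characterization for arbitrary classes with $m\ll n$ remains open, as do extensions to non-Gaussian label channels. We have not shown that the logarithms in Theorem 3 are necessary, and its teacher need not be computationally efficient.

## V. Appendix

### A. Preliminary Tools

**(T1) Transportation inequality [13].** For the standard Gaussian law $\gamma$ and any law $\mu$, we have $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$.

**(T2) Information and risk.** For a finitely supported prior $\pi$, let $I_\pi(t)$ be the mutual information between $\theta\sim\pi$ and a draw from $P_\theta^t$. Let $\mathrm{mmse}_\pi(t)$ be the Bayes risk. Then $I_\pi'=\frac12\mathrm{mmse}_\pi$, and $\mathrm{mmse}_\pi$ is nonincreasing [14].

Moreover, $R(t)=\sup_\pi\mathrm{mmse}_\pi(t)$ over such priors. For finite $\Theta$ this is the minimax theorem. The general case follows from the finite intersection property: for fixed $\theta_0\in\Theta$, the estimators with risk at most a given value at both $\theta_0$ and $\theta$ form a weakly compact subset of $L^2(P_{\theta_0}^t)$.

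**(T3) Chi-square tails [15].** Put $\chi_U=\sum_{j\in U}(Z_j^2-1)$. Each of $\pm\chi_U$ exceeds $2\sqrt{|U|y}+2y$ with probability at most $e^{-y}$. Hence, over $N$ sets of size at most $s$,
$$\mathbb E\max_U|\chi_U|\le C\big(\sqrt{s\log(2N)}+\log(2N)\big).$$

**(T4) Hypercontractivity [16].** Let $T_\rho h(z)=\mathbb Eh(\rho z+\sqrt{1-\rho^2}Z')$. In Gaussian $L^r$ norms, $\|T_\rho h\|_s\le\|h\|_r$ whenever $1<r\le s$ and $\rho^2\le(r-1)/(s-1)$.

**(T5) Second-moment method [17].** Suppose a test has level $\alpha$ under $P_0^t$ and power at least $3/4$ on the support of a prior. Independent draws $\theta,\theta'$ from this prior satisfy
$$\mathbb Ee^{t\langle\theta,\theta'\rangle}\ge\frac9{16\alpha}.$$
The left side is the second moment of the mixture likelihood ratio, so this is the Cauchy–Schwarz inequality.

### B. Proof of Proposition 1

Put $e_j=\sqrt m(\hat\theta_j-\theta)$ and $E_j=e_1+\dots+e_j$, with $E_0=0$. By (T1), the laws of $Z+e_j$ and $Z$ are within $\sqrt{2K}$ in $W_2$. Add an independent copy of $E_{j-1}$ to both sides of an optimal coupling. This shows that the laws of $Z+E_j$ and $Z+E_{j-1}$ are also within $\sqrt{2K}$.

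By the triangle inequality, the laws of $Z+E_q$ and $Z$ are within $q\sqrt{2K}$. The claim follows because $S=\theta+(Z+E_q)/(q\sqrt m)$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Step 1. Upper bounds.* Convexity gives $\mathrm{KL}(Q_\theta\|P_\theta^m)\le\frac m2\mathbb E\|\hat\theta-\theta\|^2$, and hence $\mathsf K(n,m)\le\frac m2R(n)$.

If $\hat\theta$ is the projection of $Y$ onto an affine subspace $V$, then $Q_\theta$ is Gaussian. As in the Gaussian calculations of [5], [6],
$$\mathrm{KL}(Q_\theta\|P_\theta^m)=\frac m2\mathrm{dist}^2(\theta,V)+\frac{\dim V}2\Big(\frac mn-\log\Big(1+\frac mn\Big)\Big)\le\frac m2\mathrm{dist}^2(\theta,V)+\frac{m^2\dim V}{4n^2}.\tag{1}$$
This gives the projection bound.

*Step 2. Information in the averaged teacher.* We convert transport distance into an information inequality, in the spirit of [18]. Fix a teacher whose divergence is at most $K$ throughout $\Theta$, and a finitely supported prior $\pi$. By Proposition 1, we can realize
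$$S=\theta+G/\sqrt M+\delta,\qquad\mathbb E\|\delta\|^2\le2K/m,$$
where $G$ is standard Gaussian conditionally on $\theta$. The vector $\delta$ may depend on both.

Every probability kernel $w$ satisfies $I(\theta;S)\ge\mathbb E\log[w(\theta\mid S)/\pi(\theta)]$. Choose $w(\theta\mid s)\propto\pi(\theta)e^{-M\|s-\theta\|^2/4}$. Writing $u=\theta'-\theta$, we obtain
$$I(\theta;S)\ge-\mathbb E\log\sum_{\theta'}\pi(\theta')\exp\Big(\frac M2\langle u,S-\theta\rangle-\frac M4\|u\|^2\Big).$$
Since $\langle u,\delta\rangle\le\|u\|^2/4+\|\delta\|^2$, the exponent is at most
$$\sqrt{M/4}\,\langle u,G\rangle-\frac M8\|u\|^2+\frac M2\|\delta\|^2.$$
For real data, the definition of mutual information gives
$$I_\pi(t)=-\mathbb E\log\sum_{\theta'}\pi(\theta')\exp\big(\sqrt t\langle u,G\rangle-t\|u\|^2/2\big).$$
Therefore $I(\theta;S)\ge I_\pi(M/4)-MK/m$.

*Step 3. Comparison with the training data.* Data processing gives $I(\theta;S)\le I_\pi(qn)$. Take $q=\lceil8n/m\rceil\le9n/m$. Then $qn\le M/8$ and $M/4\le21n^2/m$. By (T2),
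$$\frac{MK}m\ \ge\ I_\pi(M/4)-I_\pi(M/8)\ \ge\ \frac M{16}\,\mathrm{mmse}_\pi\Big(\frac{21n^2}m\Big).$$
Take the supremum over $\pi$ and the infimum over teachers. This proves Theorem 1.

*Step 4. The corollary.* A star-shaped class contains a copy of itself scaled by $c^{-1/2}$, for every $c\ge1$. Hence $R(ct)\ge R(t)/c$. This proves (i) and the lower bound in (ii). Under the assumptions of (ii), $R_{\rm proj}(t)\le CR(t)$ by [19], which gives the upper bound. ∎

### D. Proof of Theorem 2

Put $e=\sqrt m(\hat\theta-\theta)$, define $e'$ likewise, and let $\lambda=10^4$. Let $\mathcal H$ be the set of positive semidefinite matrices with Frobenius norm at most one.

*Step 1. One quadratic form.* For $H\in\mathcal H$, put $\phi(y)=y^\top Hy-\mathrm{tr}H$. Then $\phi(Z)$ has mean zero and variance at most $2$. Given $e$, the variable $\phi(Z+e)$ has mean $a=e^\top He$ and variance at most $2+4a$. Chebyshev's inequality and the total variation assumption give
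$$\mathbb P(e^\top He>\lambda)\le\mathbb P\big(\phi(Z+e)\ge\lambda/2\big)+\frac{24}\lambda\le0.1+\frac8{\lambda^2}+\frac{24}\lambda<0.105.$$

*Step 2. All quadratic forms.* A logarithmic maximization replaces the Maurey–Nikishin factorization used in [11]. Choose $r$ with $\mathbb P(\|e\|>r)\le0.005$, and put $\tilde e=e\mathbf 1\{\|e\|\le r\}$. Let $H_*$ maximize $\mathbb E\log(\lambda+\tilde e^\top H\tilde e)$ over the compact convex set $\mathcal H$. First-order optimality gives
$$\mathbb E\frac{\lambda+\tilde e^\top H\tilde e}{\lambda+\tilde e^\top H_*\tilde e}\le1\qquad\text{for all }H\in\mathcal H.$$
The event $A=\{\|e\|\le r,\ e^\top H_*e\le\lambda\}$ has probability at least $0.89$. The matrix $\Gamma=\mathbb E[ee^\top\mathbf 1_A]$ satisfies $\mathrm{tr}(H\Gamma)\le2\lambda$ for all $H\in\mathcal H$. Hence $\|\Gamma\|_F\le2\lambda$.

*Step 3. Two teachers.* Let $A'$ be the corresponding event for $e'$. Write $\sqrt m(\theta-v)=bw$, with $b\ge0$ and $\|w\|=1$. Then
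$$\mathbb E[\langle e,e'\rangle^2\mathbf 1_A\mathbf 1_{A'}]=\|\Gamma\|_F^2\le4\lambda^2,\qquad\mathbb E[\langle w,e\rangle^2\mathbf 1_A]\le2\lambda.$$
Except with probability $0.22+4/\lambda^2+4/\lambda<1/4$, we therefore have $|\langle e,e'\rangle|\le\lambda^2$, $|\langle w,e\rangle|\le\lambda$ and $|\langle w,e'\rangle|\le\lambda$. On this event,
$$\big|m\langle\hat\theta-v,\hat\theta'-v\rangle-b^2\big|\le2\lambda b+\lambda^2.$$
Taking square roots gives the claim with $C=3\lambda$. ∎

### E. Proof of Corollary 2

The class is star-shaped, and its minimax risk is $R(t)\asymp\kappa(k+d)/t$ [20]. Corollary 1(i) gives the first claim. By (1), the teacher $\hat\theta=Y$ has divergence at most $kd\,m^2/(4n^2)$. Thus $n^\star(m)\le4m\sqrt{kd}$.

Conversely, suppose $\mathsf K(n,m)<1/50$. Theorem 2 gives a test that uses $2n$ examples and has both error probabilities at most $1/4$, at separation $\varepsilon=C/\sqrt m$. Use the prior $\theta=\varepsilon ab^\top/\sqrt{kd}$, where $a$ and $b$ are independent uniform sign vectors. Put $\tau=2n\varepsilon^2/\sqrt{kd}$. If $\tau<1$, then (T5) gives
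$$9/4\le\mathbb Ee^{\tau\xi\zeta}\le\mathbb Ee^{\tau^2\xi^2/2}\le(1-\tau^2)^{-1/2},$$
where $\xi,\zeta$ are independent normalized sums of signs, and hence are $1$-sub-Gaussian. In every case $\tau\ge1/2$, so $n\ge m\sqrt{kd}/C$. ∎

### F. Proof of Theorem 3(a)

In both parts of Theorem 3, rescale $\Theta$ by $\sqrt n$ and measure sample sizes in units of $n$. We may then assume
$$n=1,\qquad\varepsilon^2=L\ge K\ge1,\qquad m=K/L,\qquad\ell=\log(2+L).$$

*Step 1. Moment constraints.* Take a teacher with divergence at most $K$. Apply uniform random coordinate signs to its input, and undo them on its output. By orthosymmetry and convexity, the divergence remains at most $K$. The function $g(y)=\mathbb E[\hat\theta\mid Y=y]$ now has $g_j$ odd in $y_j$.

Fix $\theta\in\Theta$, and let $b_j,\sigma_j^2$ be the mean and variance of $\hat\theta_j$. These are finite by (T1). Divergence from a product law dominates the sum of the marginal divergences, and Gaussians maximize entropy at given variance. Therefore
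$$m\|b-\theta\|^2+\sum_j\big(m\sigma_j^2-\log(1+m\sigma_j^2)\big)\le2K.$$
Using $u-\log(1+u)\ge\frac14\min\{u,u^2\}$ and $m\le1$, we obtain
$$\|b-\theta\|^2\le2L,\qquad\sigma_j^2\le8L,\qquad\sum_j\min\{1,\sigma_j^4\}\le8L^2/K.\tag{2}$$

*Step 2. Response on signal coordinates.* Call $j$ *good* if $\theta_j\ne0$ and $|b_j-\theta_j|\le|\theta_j|/2$. The other coordinates contribute at most $8L$ to $\|\theta\|^2$.

Below, function norms are taken under $P_\theta^1$. Conditioning on $|Y_j|$ and the other coordinates, and using oddness, gives $b_j=\mathbb E[g_j(Y)\tanh(\theta_jY_j)]$. If $j$ is good and $|\theta_j|\le1$, then Hölder's inequality gives
$$|\theta_j|/2\le|\theta_j|\,\|g_j\|_{3/2}\|Y_j\|_3\le3|\theta_j|\,\|g_j\|_{3/2}.$$
If $j$ is good and $|\theta_j|>1$, then $\|g_j\|_{3/2}\ge|b_j|\ge1/2$. Hence $\|g_j\|_{3/2}\ge1/6$ for every good $j$.

Put $f_j=|g_j|^{3/2}$. Since $\|g_j\|_2^2\le b_j^2+\sigma_j^2\le\|g_j\|_{3/2}^2+8L$, good coordinates satisfy
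$$\|f_j\|_1\ge1/15,\qquad\|f_j\|_{4/3}\le(300L)^{3/4}\|f_j\|_1.\tag{3}$$

*Step 3. Locating the response.* Let $\rho^{-2}=5\log(300L)$. From a dataset $Y'=\theta+\rho Z$ of size $\rho^{-2}$, compute
$$F_j=\mathbb E_{Z'}f_j\big(Y'+\sqrt{1-\rho^2}Z'\big),$$
and select $j$ when $F_j\ge1/30$. Here $F_j$ is $T_\rho$ applied to $f_j(\theta+\cdot)$ and evaluated at $Z$.

Since $\rho^2\le1/5$, (T4) gives $\mathbb EF_j^{8/3}\le\|f_j\|_{4/3}^{8/3}\le(b_j^2+\sigma_j^2)^2$. By Markov's inequality and (2), the expected number of selected coordinates is at most
$$C\sum_j\min\{1,(b_j^2+\sigma_j^2)^2\}\le C\big(\|\theta\|^2+L^2/K\big).$$
For good $j$, combine (T4) with (3) and interpolation between $L^1$ and $L^{4/3}$:
$$(\mathbb EF_j^2)^{1/2}\le\|f_j\|_{1+\rho^2}\le(300L)^{3\rho^2}\|f_j\|_1\le2\,\mathbb EF_j.$$
By the Paley–Zygmund inequality, $j$ is selected with probability at least $1/16$.

*Step 4. The test.* Let $U$ be the union of $100$ independent selections. Each good coordinate is missed with probability less than $1/100$. If $\|\theta\|^2\ge32L$, two applications of Markov's inequality show that, with probability at least $0.9$,
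$$\|\theta_U\|^2\ge\|\theta\|^2/2,\qquad|U|\le C\big(\|\theta\|^2+L^2/K\big).\tag{4}$$
Draw a fresh $Y\sim P_\theta^1$, and reject when $\sum_{j\in U}(Y_j^2-1)>2\sqrt{|U|K}+2K$. By (T3), the level is at most $e^{-K}$.

Given (4), the statistic has mean at least $\|\theta\|^2/2$. Its standard deviation and the threshold are both at most $C\|\theta\|\sqrt L$. If $\|\theta\|^2/L$ exceeds a sufficiently large absolute constant, Chebyshev's inequality gives conditional power at least $0.9$. The overall power then exceeds $3/4$. The total sample size is $100\rho^{-2}+1\le C\ell$. ∎

### G. Proof of Theorem 3(b)

Keep the normalization of Appendix F. By (T5), every prior on $\{\theta\in\Theta:\|\theta\|^2\ge L\}$ satisfies
$$\mathbb Ee^{\langle\theta,\theta'\rangle}\ge\tfrac9{16}e^K>(4/3)^K.\tag{5}$$
Put $\Lambda=C_0\ell$, where the absolute constant $C_0\ge2$ is large enough that
$$e^{\Lambda/2}\ge1000L^2\Lambda^4\qquad\text{for all }L\ge1.\tag{6}$$
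Let $\eta=1/(8\Lambda)$. The *levels* are the numbers $x=(K+D)\Lambda$ for $D=0,1,2,\dots$. For a nonempty set $V\subseteq[p]$ and a level $x$, define the *cost*
$$c(V,x)=\max\big\{\eta\sqrt{|V|x},\ \eta^2x\big\}.$$

#### 1) Overlaps of nonnegative vectors

The hypothesis of the next lemma is analogous to the spread condition in [21].

**Lemma 1.** *Let $v\in[0,\infty)^p$ be random with $\sum_jv_j\le2L$, and write $v(V)=\sum_{j\in V}v_j$. Suppose $\mathbb P\big(v(V)>\eta\sqrt{|V|x}\big)\le e^{-x}$ for every $V$ and every level $x$. Then an independent copy $v'$ satisfies $\mathbb Ee^{\langle v,v'\rangle}\le(4/3)^K$.*

*Proof.* Put $h=2L$ and $a_D=\mathbb E\langle v,v'\rangle^D$. Fix $D\ge0$ and $x=(K+D)\Lambda$. For $A=(j_1,\dots,j_D)\in[p]^D$, define
$$v^A=v_{j_1}\cdots v_{j_D},\qquad\mu_A=\mathbb Ev^A,\qquad z_A=\mathbb E[v^Av],\qquad r_A=\min\{\mu_A,h^De^{-x}\}.$$
Then $a_D=\sum_A\mu_A^2$ and $a_{D+1}=\sum_A\|z_A\|^2$. Splitting on the event in the hypothesis gives
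$$z_A(V)\le\mu_A\eta\sqrt{|V|x}+hr_A\qquad\text{for every }V.$$
Thus the $i$th largest entry of $z_A$ is at most $(\mu_A\eta\sqrt x+hr_A)/\sqrt i$. It is also at most $h\mu_A/i$. Use the first bound for $i\le e^\Lambda$ and the second for $i>e^\Lambda$:
$$\|z_A\|^2\le4\Lambda\big(\eta^2x\mu_A^2+h^2r_A^2\big)+2h^2e^{-\Lambda}\mu_A^2.$$
Moreover, $\sum_Ar_A^2\le h^De^{-x}\sum_A\mu_A\le h^{2D}e^{-x}$. Summing over $A$ and using (6),
$$a_{D+1}\le\frac{K+D}8a_D+4\Lambda(h^2e^{-\Lambda})^{D+1}\le\frac{K+D}8a_D+\frac{4^{-D}}8.$$
Since $a_0=1$, induction gives $a_D\le4^{-D}K(K+1)\cdots(K+D-1)$. Hence $\sum_Da_D/D!\le(1-1/4)^{-K}$. ∎

**Lemma 2.** *Every finitely supported prior $\pi$ on $\{\theta\in\Theta:\|\theta\|^2=2L\}$ admits a pair $(V,x)$ with $\pi\big(\|\theta_V\|^2\ge c(V,x)\big)\ge e^{-x}/2$.*

*Proof.* Split $\theta$ into its small part, where $|\theta_j|\le1$, and its large part. For one of these two types, the part has squared norm at least $L$ with probability at least $1/2$. Condition on that event, and let $\vartheta\in\Theta$ be that part with independent uniform signs.

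Put $v_j=\vartheta_j^2$ for the small type and $v_j=|\vartheta_j|$ for the large type. In both cases $v_j\le\min\{\theta_j^2,|\theta_j|\}$. Since $\cosh s\le\min\{e^{s^2},e^{|s|}\}$, inequality (5) gives
$$(4/3)^K<\mathbb E\prod_j\cosh(\vartheta_j\vartheta_j')\le\mathbb Ee^{\langle v,v'\rangle}.$$
By Lemma 1, some pair $(V,x)$ has $v(V)>\eta\sqrt{|V|x}$ with conditional probability greater than $e^{-x}$. On this event,
$$\|\theta_V\|^2\ge\max\{v(V),\,v(V)^2/|V|\}\ge c(V,x).\qquad∎$$

#### 2) A family of coordinate models

**Lemma 3.** *There is a finite family $\mathcal U$ of subsets of $[p]$ such that*
$$\sup_{\theta\in\Theta}\min_{U\in\mathcal U}\|\theta_{U^c}\|^2\le25L,\qquad\max_{U\in\mathcal U}|U|\le\frac{64L^2\Lambda^3}K,\qquad\log|\mathcal U|+\mathbb E\max_{U\in\mathcal U}|\chi_U|\le CL\Lambda^3.$$

*Proof. Step 1. A bounded subclass.* Let $\Theta_0=\{\theta\in\Theta:\max_j|\theta_j|\le5\sqrt L\}$. If $\theta\in\Theta_0$ has $\|\theta\|^2\ge L$, scale it to squared norm $L$ and randomize its signs. For this prior, the left side of (5) is at most $\exp(25L^3/(2\|\theta\|^2))$. Hence $\|\theta\|^2\le50L^3$ throughout $\Theta_0$.

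*Step 2. Greedy covering.* Let $N=\lceil\exp(e^{\Lambda/2})\rceil$, and take any $\mathcal A\subseteq\Theta_0$ with $|\mathcal A|\le N$. Each $a\in\mathcal A$ has a residual, initially $a$ itself. A residual is *active* while its squared norm is at least $2L$. By solidity, all residuals and their downscalings will lie in $\Theta$.

In each round, we serve every active residual once, as follows. Scale the unserved active residuals to squared norm $2L$, and apply Lemma 2 to their empirical distribution. Record the resulting pair $(V,x)$ in a dictionary. Serve each of these residuals whose scaled version has energy at least $c(V,x)$ on $V$, by setting its coordinates in $V$ to zero. Repeat until all have been served.

A pair of level $x$ serves at least a fraction $e^{-x}/2$ of those remaining. Level $x$ is therefore used at most $1+2e^x\log N$ times per round.

Service at cost $c$ has $c\le2L$, and it multiplies the squared norm of the residual by at most $1-c/(2L)$. By Step 1 and (6), the total cost of all services received by one residual is at most
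$$2L\big(1+\log(25L^2)\big)\le L\Lambda.$$
Each cost is at least $\eta$, so no residual is active after $8L\Lambda^2$ rounds. By (6), the number of dictionary pairs of level $x$ is at most
$$8L\Lambda^2(1+2e^x\log N)\le e^{2x}.$$

Call a collection of dictionary pairs *admissible* if its total cost is at most $L\Lambda$. Let $\mathcal U$ consist of the unions of the sets $V$ over admissible collections. Every $a\in\mathcal A$ has some $U(a)\in\mathcal U$ with $\|a_{U(a)^c}\|^2<2L$.

*Step 3. Size of the family.* An admissible collection satisfies
$$\sum\sqrt{|V|x}\le B:=8L\Lambda^2,\qquad\sum x\le X:=64L\Lambda^3.$$
Since $x\ge K\Lambda$, its union has size at most $B^2/(K\Lambda)=64L^2\Lambda^3/K$. The number of collections with $\sum x\le y$ is at most
$$e^{3y}\prod_{(V,x)}(1+e^{-3x})\le e^{3y}\exp\Big(\sum_{\text{levels }x}e^{-x}\Big)\le2e^{3y}.\tag{7}$$
In particular, $\log|\mathcal U|\le1+3X$.

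*Step 4. Uniform noise bound.* Let $J=\lceil\log_2B\rceil\le\Lambda$, and fix an admissible collection with union $U$. For $0\le i\le J$, let $U_i$ be the union over its pairs with $\sqrt{x/|V|}\le2^i/B$. These pairs have $\sum x\le2^i$, and the remaining pairs have $\sum|V|\le B^2/2^i$. In particular, $U_0=\emptyset$.

Thus $U_i\setminus U_{i-1}$ has size at most $2B^2/2^i$. By (7), it takes at most $2e^{3\cdot2^i}$ values as the collection varies. By (T3), the expected maximum of $|\chi|$ over these values is at most $CB$.

The last layer $U\setminus U_J$ has size at most $B$ and takes at most $2e^{3X}$ values, so it contributes at most $CX$. Adding the layers gives $\mathbb E\max_U|\chi_U|\le C(JB+X)\le CL\Lambda^3$.

*Step 5. Passing to the whole class.* Suppose the points of $\mathcal A$ are at mutual distance at least $3\sqrt L$. If distinct $a,a'$ share the model $U=U(a)=U(a')$, then
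$$\|(a-a')_U\|^2\ge9L-8L=L.$$
By Step 1 and a volume comparison, at most $(16L)^{|U|}$ points share this model. Hence
$$\log|\mathcal A|\le1+3X+64L^2\Lambda^3\log(16L)\le300L^2\Lambda^4<\log N.$$
No such separated set has $N$ points. We may therefore take $\mathcal A$ to be a maximal separated subset of $\Theta_0$, and use its family $\mathcal U$.

Given $\theta\in\Theta$, clip its coordinates at $\pm5\sqrt L$ to obtain $\tilde\theta\in\Theta_0$. Choose $a\in\mathcal A$ within $3\sqrt L$ of $\tilde\theta$, and let $U=U(a)$. Then
$$\|\tilde\theta_{U^c}\|\le(3+\sqrt2)\sqrt L<5\sqrt L.$$
No clipped coordinate can lie outside $U$. Thus $\theta_{U^c}=\tilde\theta_{U^c}$, which proves the approximation bound. ∎

#### 3) The teacher

Let $T=\Lambda^3$, and split a dataset of size $2T$ into independent $Y,Y'\sim P_\theta^T$. Following the model selection approach of [15], define
$$\hat U\in\arg\max_{U\in\mathcal U}\sum_{j\in U}(Y_j^2-1/T),\qquad\hat\theta=Y'_{\hat U}.$$
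Write $Y=\theta+Z/\sqrt T$. Choose $U_*\in\mathcal U$ with $\|\theta_{U_*^c}\|^2\le25L$, and put $\Delta_U=\theta_U-\theta_{U_*}$. The definition of $\hat U$ gives
$$\|\theta_{\hat U^c}\|^2\le25L+\frac2{\sqrt T}\langle Z,\Delta_{\hat U}\rangle+\frac2T\max_U|\chi_U|.$$
The Gaussian moment generating function and Jensen's inequality give
$$\mathbb E\max_U\Big\{\frac2{\sqrt T}\langle Z,\Delta_U\rangle-\frac12\|\Delta_U\|^2\Big\}\le\frac4T\log|\mathcal U|.$$
Also, $\|\Delta_U\|^2\le\|\theta_{U^c}\|^2+25L$. Combining these inequalities with Lemma 3,
$$\mathbb E\|\theta_{\hat U^c}\|^2\le75L+\frac{8\log|\mathcal U|+4\,\mathbb E\max_U|\chi_U|}T\le CL.$$

Finally, apply (1) conditionally on $\hat U$, and average by convexity. For every $m'\le m=K/L$ and every $\theta\in\Theta$,
$$\mathrm{KL}(Q_\theta\|P_\theta^{m'})\le CLm'+\frac{16\,m'^2L^2\Lambda^3}{KT^2}\le CK\frac{m'}m.$$
In the original units, the teacher uses $2n\Lambda^3\le Cn\ell^3$ examples. ∎
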